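\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Bset}{\mathcal{B}}
\newcommand{\Cset}{\mathcal{C}}

\begin{document}

\title{A Catalan lower bound for the core of many-to-one matching markets with enough workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the size of the core, defined by strict domination, in many-to-one markets with responsive preferences, indifferences allowed. Let $q_f$ be the quota of firm $f$, let $Q=\sum_f q_f$, and suppose that each $f$ is mutually acceptable with at least $Q+q_f-1$ workers. We show that (i) the core of every such market has at least $\prod_f \Cat(q_f)$ matchings, where $\Cat(q)$ is the $q$-th Catalan number; (ii) this is the exact minimum number of matchings that are in the core for all responsive extensions of the firms' rankings of individual workers; and (iii) if rankings are strict and all quotas are at least six, only an exponentially small fraction of the core is stable. The lower bound follows from a counting identity that generalizes the existence and uniqueness of the worker-optimal stable matching.
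\end{abstract}

\section{Introduction}

The core of a matching market consists of the matchings against which no coalition can make all of its members strictly better off by matching among themselves. (It is also called the weak core.) A matching is stable if no single agent, and no firm together with one worker, wants to depart from it. For many-to-one markets with responsive preferences and indifferences, \citet{BJNO} prove that the strong core is the set of strongly stable matchings and that the super core is the set of super stable matchings. For the core they obtain only an inclusion: it contains the stable set. They show that the two sets are equal when all quotas are one, and they exhibit a market with an unstable core matching.

In this paper we determine how far that inclusion can be improved. Call a worker an ``applicant'' to a firm if she is acceptable to it and strictly prefers it to her assignment. An individually rational matching is a ``ballot matching'' if each firm likes its best employee at least as much as its best applicant, its second employee at least as much as its second applicant, and so on up to its quota. The ballot matchings are exactly the matchings whose membership in the core is guaranteed by the rankings of individuals. The question is how many of them a market must have.

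Let $Q$ be the total number of seats, and suppose that each firm $f$, with quota $q_f$, is mutually acceptable with at least $Q+q_f-1$ workers. We prove that, whatever the rankings, the number of ballot matchings is at least
\[
K=\prod_{f}\Cat(q_f),\qquad\text{where }\ \Cat(q)=\frac{1}{q+1}\binom{2q}{q}.
\]
Thus $n$ firms have at least $2^n$ core matchings if their quotas are two, $5^n$ if they are three, and $14^n$ if they are four. If each firm is only assumed to be mutually acceptable with $Q$ workers, the bound holds up to a factor that depends only on the largest quota.

For every profile of quotas there are markets satisfying the first assumption with exactly $K$ ballot matchings, and with only $K\prod_f (q_f+1)/2$ core matchings in all. Hence, for a common quota $q$, the smallest core in this class has $(4-o(1))^Q$ elements as $q\to\infty$. We also show that if a market in this class has strict rankings and $n$ firms, all with quota at least six, then the stable matchings make up at most a fraction $0.99^n\,2^{-(Q-6n)}$ of its core.

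The bound is easy when all workers rank the firms alike, because the firms can then choose one after another. In general, the options of each firm depend on the choices of all the others. We deal with this through an identity. To each ballot matching without vacancies we attach a directed graph on the workers. With strict rankings and enough workers, \emph{exactly} $K$ of these graphs are acyclic. The identity holds for a wider family of conditions than the ballot condition, and it also gives a sharp lower bound on the number of matchings in which no firm belongs to more than $k$ blocking pairs.

The closest work is \citet{BJNO}, together with its extension to matroid constraints by \citet{Kamiyama}. Combined with the theorem of \citet{GS}, their inclusion guarantees one core matching, and we know of no better general lower bound in the literature. The size of the stable set has been studied extensively. \citet{KOW} give the first simply exponential upper bound for one-to-one markets, later improved by \citet{PP} and \citet{KWY}. \citet{AKL} show that the stable matching is essentially unique in unbalanced random markets, while \citet{BHRSS} find large stable sets when admissions carry financial terms. The word ``core'' in that literature refers to the stable set, so our results do not conflict with it. \citet{GM} study how to minimize the largest number of blocking pairs that contain any one agent.

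Our identity combines two known ideas. One is that the worker-optimal stable matching is the only one from which no rotation in favor of the workers can be eliminated \citep{IL}. The other, from choice theory, is that every choice function is a combination of linear orders with positive and negative weights \citep{DY}. Our upper bound for the stable set adapts the entropy argument of \citet{PP}.

Section~\ref{sec:prelim} describes the model and introduces ballot matchings. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:concl} lists two open questions.

\section{Preliminaries}\label{sec:prelim}

A \emph{market} has a set $F$ of $n\geq1$ firms and a finite set $W$ of workers. Firm $f$ has quota $q_f\geq1$, and we write
\[
Q=\sum_{f\in F}q_f,\qquad \bar q=\max_{f\in F}q_f,\qquad K=\prod_{f\in F}\Cat(q_f).
\]
Worker $w$ has a weak order $R_w$ on $F\cup\{\emptyset\}$, and firm $f$ has a weak order $R_f$ on the sets of at most $q_f$ workers. Their strict parts are $P_w$ and $P_f$. No agent is indifferent between $\emptyset$ and another alternative. Each $R_f$ is \emph{responsive}: if $|T|<q_f$ and $w,w'\in(W\setminus T)\cup\{\emptyset\}$, then
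\[
T\cup\{w\}\mathrel{R_f}T\cup\{w'\}\quad\Longleftrightarrow\quad w\mathrel{R_f}w',
\]
where $T\cup\{\emptyset\}$ means $T$.

The \emph{ranking} of an agent is the restriction of its preference to individual partners and $\emptyset$. It is \emph{strict} if it has no ties. A partner ranked above $\emptyset$ is \emph{acceptable}. We denote by $W_f$ the set of workers $w$ such that $f$ and $w$ are acceptable to each other.

A \emph{matching} $\mu$ gives the firms pairwise disjoint sets $\mu(f)$ of \emph{employees}, with $|\mu(f)|\leq q_f$. We write $\mu(w)$ for the employer of $w$, with $\mu(w)=\emptyset$ if she has none. The matching is \emph{individually rational} if $\mu(f)\subseteq W_f$ for every $f$. It is \emph{full} if it is individually rational and $|\mu(f)|=q_f$ for every $f$. At an individually rational matching, the set of \emph{applicants} to $f$ and the \emph{pool} of $f$ are
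\[
E_f(\mu)=\{w\in W_f: f\mathrel{P_w}\mu(w)\}\qquad\text{and}\qquad D_f(\mu)=\mu(f)\cup E_f(\mu).
\]
A member of $W_f$ outside the pool is employed by another firm. Therefore
\begin{equation}\label{eq:pool}
|D_f(\mu)|\geq|W_f|-(Q-q_f).
\end{equation}

\subsection{Stability and core}

\begin{definition}
A pair $(f,w)$ \textbf{blocks} an individually rational matching $\mu$ if $w\in E_f(\mu)$ and either $|\mu(f)|<q_f$ or $w\mathrel{P_f}w'$ for some $w'\in\mu(f)$. An individually rational matching without blocking pairs is \textbf{stable}. We write $\Sset$ for the set of stable matchings.
\end{definition}

\begin{definition}
A matching $\mu$ is \textbf{dominated} if there are a non-empty $C\subseteq F\cup W$ and a matching $\mu'$ such that $\mu'$ gives no member of $C$ a partner outside $C$, and $\mu'(c)\mathrel{P_c}\mu(c)$ for every $c\in C$. The \textbf{core} $\Cset$ is the set of undominated matchings.
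\end{definition}

From a dominating coalition one can always extract a single worker, or one firm with its new employees. Hence $\mu\in\Cset$ if and only if no worker has an unacceptable employer, and no firm $f$ strictly prefers to $\mu(f)$ a (possibly empty) set of at most $q_f$ workers who all strictly prefer $f$ to their assignments.

\subsection{Ballot matchings and patterns}

\begin{definition}
An individually rational matching $\mu$ is a \textbf{ballot matching} if, for every $f$ and every $r\leq\min\{q_f,|E_f(\mu)|\}$, firm $f$ has at least $r$ employees and weakly prefers its $r$-th best employee to its $r$-th best applicant. We write $\Bset$ for the set of ballot matchings.
\end{definition}

Tied workers can be listed in any order here. Both $\Sset$ and $\Bset$ depend only on the quotas and the rankings.

For the rest of this subsection, rankings are strict. When the firm is understood, $X[j]$ is its $j$-th best worker in the set $X$, and $j$ is the \emph{position} of that worker in $X$. A \emph{pattern} for $f$ is a strictly increasing sequence of $q_f$ positive integers. Patterns are compared coordinatewise, and $N(b)$ is the number of patterns $j\leq b$. At a full matching $\mu$, the positions of the employees of $f$ in $D_f(\mu)$ form a pattern $a^f=(a^f_1,\dots,a^f_{q_f})$. We put $a^f_{q_f+1}=\infty$.

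\begin{definition}
Let $b=(b^f)_{f\in F}$ be a profile of patterns. A full matching is \textbf{$b$-bounded} if $a^f\leq b^f$ for every $f$.
\end{definition}

Firm $f$ prefers exactly $a^f_r-r$ applicants to its $r$-th best employee. So a full matching is a ballot matching if and only if
\begin{equation}\label{eq:dyck}
a^f\leq(1,3,\dots,2q_f-1)\qquad\text{for every }f.
\end{equation}
The patterns satisfying this inequality list the up-steps of the Dyck paths of length $2q_f$. There are $\Cat(q_f)$ of them.

\begin{example}\label{ex:one}
There are two firms, each with quota two, and six workers. All pairs are mutually acceptable, and the firms' rankings are
\[
f_1:\ w_1,w_2,w_3,w_4,w_5,w_6,\qquad f_2:\ w_3,w_4,w_1,w_2,w_5,w_6.
\]
Workers $w_1$ and $w_2$ prefer $f_2$, and the others prefer $f_1$. There are six ballot matchings, of which the first three are stable.
\begin{center}
\begin{tabular}{ccccccc}
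\toprule
 & $\mu_1$ & $\mu_2$ & $\mu_3$ & $\mu_4$ & $\mu_5$ & $\mu_6$\\
\midrule
$f_1$ & $w_1w_2$ & $w_2w_3$ & $w_3w_4$ & $w_2w_4$ & $w_1w_3$ & $w_1w_4$\\
$f_2$ & $w_3w_4$ & $w_4w_1$ & $w_1w_2$ & $w_3w_1$ & $w_4w_2$ & $w_3w_2$\\
$a^{f_1}$ & $(1,2)$ & $(1,2)$ & $(1,2)$ & $(1,3)$ & $(1,2)$ & $(1,3)$\\
$a^{f_2}$ & $(1,2)$ & $(1,2)$ & $(1,2)$ & $(1,2)$ & $(1,3)$ & $(1,3)$\\
\bottomrule
\end{tabular}
\end{center}
For instance, $(f_1,w_3)$ blocks $\mu_4$. To gain from this, however, $f_1$ must keep $w_2$, who would not be strictly better off. \hfill$\Diamond$
\end{example}

\section{Results}\label{sec:results}

We first show that $\Bset$ is the largest set, determined by quotas and rankings, that can replace $\Sset$ in the inclusion $\Sset\subseteq\Cset$ of \citet{BJNO}. The proof rests on the familiar link between responsiveness and member-by-member comparison of sets \citep[see, e.g.,][]{AGMW}.

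\begin{proposition}\label{prop:ballot}
In every market, $\Sset\subseteq\Bset\subseteq\Cset$. Moreover, $\Bset$ is the intersection of the cores of all markets with the same agents, quotas and rankings.
\end{proposition}

\begin{proof}
At a stable matching, a firm with an applicant fills its quota and weakly prefers each employee to each applicant. Hence $\Sset\subseteq\Bset$.

Let $\mu\in\Bset$, and let $T$ be a set of at most $q_f$ workers who strictly prefer $f$ to their assignments. Then $T\cap\mu(f)=\emptyset$. Remove from $T$ the workers who are unacceptable to $f$. Those who remain are applicants. For each $r$, replace the $r$-th best of them by the $r$-th best employee, and finally add the other employees. By responsiveness no step hurts $f$, so $\mu(f)\mathrel{R_f}T$. Thus $\mu$ is in the core of every market with these rankings.

Now let $\mu\notin\Bset$. If some worker has an unacceptable employer, $\mu$ is dominated. Otherwise, we give one firm $f$ an additive preference that represents its ranking, with values in $(0,2)$ for acceptable workers and below $-2q_f$ for the others. If some firm has an unacceptable employee, let $f$ be that firm; it then prefers $\emptyset$ to $\mu(f)$.

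In the remaining case $\mu$ is individually rational, and there are $f$ and $r\leq q_f$ such that at most $r-1$ employees of $f$ are as good as its $r$-th best applicant $v$. Choose values in $(1,1+1/q_f)$ for the workers at least as good as $v$, and in $(0,1/q_f)$ for the other acceptable workers. Then $\mu(f)$ is worth less than $r$, while the $r$ best applicants are worth more than $r$. So $\mu$ is dominated.
\end{proof}

To count ballot matchings we need two lemmas. A \emph{choice function} on a non-empty finite set $U$ selects an element $c(X)\in X$ from every non-empty $X\subseteq U$. No consistency is required. For a linear order $\sigma$ on $U$, let $c_\sigma$ select the $\sigma$-best element. We write $\ind{\cdot}$ for an indicator. The first lemma is known \citep[see][]{DY}. We include a proof, which uses the flow representation of \citet{Fiorini}.

\begin{lemma}\label{lem:signed}
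For every choice function $c$ on $U$ there are real numbers $\alpha_\sigma$, one for each linear order $\sigma$ on $U$, such that $\sum_\sigma\alpha_\sigma=1$ and
\[
\ind{c(X)=x}=\sum_\sigma\alpha_\sigma\,\ind{c_\sigma(X)=x}\qquad\text{for all }x\in U\text{ and }\emptyset\neq X\subseteq U.
\]
\end{lemma}

\begin{proof}
Both sides vanish if $x\notin X$. By M\"obius inversion there are numbers $\varphi(x,Y)$, for $x\in Y\subseteq U$, such that
\begin{equation}\label{eq:mobius}
\ind{c(X)=x}=\sum_{Y\supseteq X}\varphi(x,Y)\qquad\text{whenever }x\in X.
\end{equation}
View $\varphi(x,Y)$ as a flow, possibly negative, on an arc from $Y$ to $Y\setminus\{x\}$. For non-empty $X$, no arc enters the family of supersets of $X$, and by \eqref{eq:mobius} the arcs leaving it carry a total of one. By downward induction, the net outflow is one at $U$ and zero at every other non-empty set.

The paths from $U$ to $\emptyset$ correspond to the linear orders, with elements deleted from best to worst, and every arc lies on such a path. Adding a large multiple of the sum of all paths to $\varphi$ gives a non-negative flow in an acyclic network, which decomposes into paths. Therefore $\varphi$ is a linear combination of paths, with coefficients $\alpha_\sigma$ that sum to one. The path of $\sigma$ leaves the supersets of $X$ exactly once, by deleting $c_\sigma(X)$. Substituting in \eqref{eq:mobius} proves the lemma.
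\end{proof}

The second lemma expresses the uniqueness of the worker-optimal stable matching by a formula that is linear in the choices of each firm. By Lemma~\ref{lem:signed}, the formula remains true when the firms' choices maximize no ranking at all.

\begin{lemma}\label{lem:index}
Suppose that all quotas are one, workers' rankings are strict, and $|W_f|\geq n+1$ for every $f$. Let $c_f$ be an arbitrary choice function on $W_f$. For a full matching $\nu$, define the $F\times F$ matrix $M(\nu)$ by
\[
M(\nu)_{fg}=\ind{c_f(D_f(\nu))=\nu(g)}-\ind{c_f(E_f(\nu))=\nu(g)}.
\]
Then $\sum_{\nu\text{ full}}\det M(\nu)=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:pool}, each $E_f(\nu)$ is non-empty, so $M(\nu)$ is well defined. The full matchings, pools and sets of applicants do not depend on how each $f$ orders $W_f$. Row $f$ is linear in the indicators $\ind{c_f(X)=x}$ and does not involve the other choice functions. By Lemma~\ref{lem:signed} and multilinearity of the determinant, we may therefore assume that each $c_f$ maximizes a linear order, which we take as the ranking of $f$ on $W_f$.

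Since every firm always has an applicant, every stable matching is full. A full matching is stable if and only if each firm employs the best worker in its pool. If $f$ does not, then $c_f(D_f(\nu))=c_f(E_f(\nu))$ and row $f$ vanishes. So only stable matchings contribute to the sum.

Let $\nu$ be stable. Draw an arc from $f$ to $g$ when $g$ employs the best applicant to $f$. Then $M(\nu)=I-A$, where $A$ is the adjacency matrix. If there is a cycle, the rows indexed by it sum to zero and $\det M(\nu)=0$. Otherwise $A$ is nilpotent and $\det M(\nu)=1$. It remains to show that exactly one stable matching has no cycle. By \citet{GS}, there is a stable matching $\nu^*$ that every worker weakly prefers to every stable matching. There are two cases.

\begin{enumerate}
\item[\textbf{1.}] $\nu=\nu^*$. Suppose there is a cycle, and give each firm on it its best applicant. The workers who move are the former employees of these firms, and all of them gain. Hence no pool acquires a member, and each firm on the cycle loses its former employee from its pool. Every firm again employs the best worker in its pool. The new matching is stable, contradicting the choice of $\nu^*$.

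\item[\textbf{2.}] $\nu\neq\nu^*$. Let $F'=\{f:\nu(f)\neq\nu^*(f)\}$. Take $f\in F'$, and let $z$ be its best applicant at $\nu$. Since $\nu^*(f)\in E_f(\nu)$, we have $z\mathrel{R_f}\nu^*(f)$. Stability of $\nu^*$ then gives $\nu^*(z)\mathrel{R_z}f\mathrel{P_z}\nu(z)$. Every worker employed at $\nu$ is employed at $\nu^*$, and both matchings are full, so they employ the same workers. Thus $z$ has an employer at $\nu$, and this employer belongs to $F'$. Every member of the non-empty set $F'$ has an arc into $F'$, so there is a cycle. \qedhere
\end{enumerate}
\end{proof}

We can now state the counting identity, for arbitrary quotas.

\begin{theorem}\label{thm:identity}
Suppose that rankings are strict, and let $b$ be a profile of patterns such that $|W_f|\geq Q-q_f+b^f_{q_f}+1$ for every $f$. For a $b$-bounded matching $\mu$, let $G_b(\mu)$ be the directed graph on $W$ in which, for every $f$ and $r\leq q_f$, the $r$-th best employee of $f$ points to the worker in position
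\[
\min\{a^f_{r+1},\,b^f_r+1\}
\]
of $D_f(\mu)$. Then the number of $b$-bounded matchings $\mu$ for which $G_b(\mu)$ has no directed cycle is exactly $\prod_{f\in F}N(b^f)$.
\end{theorem}

\begin{proof}
By \eqref{eq:pool}, the pool of $f$ always has at least $b^f_{q_f}+1$ members, so the graph is well defined. Given a full matching, let $\chi_w$ be the row vector, indexed by the $Q$ employed workers, with a one at $w$ and zeros elsewhere. In particular, $\chi_w=0$ if $w$ is unemployed. We drop the superscript $f$ when discussing one firm. The proof has three steps.

\medskip\noindent\textbf{1. An auxiliary one-to-one market.}
Fix patterns $j^f\leq b^f$. Split each firm $f$ into seats $(f,1),\dots,(f,q_f)$, each mutually acceptable with the workers in $W_f$. Every worker ranks these seats consecutively, in this order, in the place of $f$. Let seat $(f,r)$ choose $X[j_r-r+1]$ from a set $X\subseteq W_f$, and let it choose arbitrarily if $X$ is too small. Since $|W_f|\geq Q+1$, Lemma~\ref{lem:index} applies to the seats.

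A full matching $\nu$ of the seats consists of a full matching $\mu$ of the original market together with an ordering $x_1,\dots,x_{q_f}$ of each $\mu(f)$. Write $D=D_f(\mu)$. The pool of seat $(f,r)$ is $D\setminus\{x_1,\dots,x_{r-1}\}$, and its set of applicants is $D\setminus\{x_1,\dots,x_r\}$.

Suppose that $x_s$ has position at most $j_s$ in $D$ for every $s<r$. Then $x_1,\dots,x_{r-1}$ all precede $D[j_r]$, so the seat chooses $D[j_r]$ from its pool. From its applicants it chooses $D[j_r+1]$ if $x_r$ has position at most $j_r$ in $D$, and $D[j_r]$ otherwise. Its row in $M(\nu)$ is therefore
\begin{equation}\label{eq:row}
\ind{x_r\text{ has position at most }j_r\text{ in }D}\cdot\bigl(\chi_{D[j_r]}-\chi_{D[j_r+1]}\bigr).
\end{equation}
We may use \eqref{eq:row} for all rows when computing $\det M(\nu)$. Indeed, if all the indicators equal one, these are the true rows. If not, take a firm with a vanishing indicator and its first such seat. That seat has a zero row in both matrices.

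\medskip\noindent\textbf{2. Summing over the orderings.}
Let $\Delta_j(\mu)$ be the determinant of the matrix whose row $(f,r)$ is
\[
\chi_{D_f(\mu)[j^f_r]}-\chi_{D_f(\mu)[j^f_r+1]}
\]
and whose column $(f,t)$ corresponds to the $t$-th best employee of $f$. An ordering of $\mu(f)$ has the form $x_r=D[a_{\pi(r)}]$ for a permutation $\pi$. Sorting the corresponding columns of $M(\nu)$ multiplies its determinant by the sign of $\pi$. By \eqref{eq:row} and the Leibniz formula, the sum of $\det M(\nu)$ over all $\nu$ that induce $\mu$ is
\[
\Delta_j(\mu)\prod_{f\in F}\det\bigl(\ind{a^f_t\leq j^f_r}\bigr)_{r,t=1}^{q_f}.
\]
In each matrix of the product, every row is a string of ones followed by zeros, and the number of ones is non-decreasing in $r$. The determinant is one if row $r$ has exactly $r$ ones for every $r$. Otherwise there is a zero row or a repeated row, and the determinant is zero. Lemma~\ref{lem:index} now gives
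\begin{equation}\label{eq:interlace}
\sum_{\mu\text{ full}}\ind{a^f_r\leq j^f_r<a^f_{r+1}\text{ for all }f,r}\;\Delta_j(\mu)=1.
\end{equation}

\medskip\noindent\textbf{3. Summing over the patterns.}
Add \eqref{eq:interlace} over all profiles $j$ with $j^f\leq b^f$. The right-hand side becomes $\prod_fN(b^f)$. On the left, for fixed $\mu$, the entries of $j$ range independently over the intervals
\[
a^f_r\leq j^f_r<p^f_r,\qquad\text{where }p^f_r=\min\{a^f_{r+1},b^f_r+1\},
\]
because these inequalities already force each $j^f$ to be strictly increasing. All the intervals are non-empty if and only if $\mu$ is $b$-bounded. In that case, by multilinearity, the sum of the $\Delta_j(\mu)$ is a single determinant, whose row $(f,r)$ telescopes to
\[
\chi_{D_f(\mu)[a^f_r]}-\chi_{D_f(\mu)[p^f_r]}.
\]
This is $\det(I-A)$, where $A$ is the adjacency matrix of $G_b(\mu)$ restricted to the employed workers. Each employed worker has one outgoing arc and the others have none. As in Lemma~\ref{lem:index}, the determinant is one if $G_b(\mu)$ has no directed cycle and zero otherwise.
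\end{proof}

\noindent\textbf{Example \ref{ex:one} (continued).}
Take $b^{f_1}=b^{f_2}=(1,3)$. Each firm's best employee points to the second worker in its pool, and its other employee points to the fourth. The graph of $\mu_1$ has the cycle $w_2\to w_4\to w_2$, and that of $\mu_6$ has the cycle $w_1\to w_3\to w_1$. The remaining $4=\Cat(2)^2$ graphs are acyclic. \hfill$\Diamond$

\medskip

Our main lower bound follows. It allows indifferences on both sides of the market.

\begin{theorem}\label{thm:core}
In every market:
\begin{enumerate}
\item[(i)] if $|W_f|\geq Q+q_f-1$ for every $f$, then $|\Cset|\geq|\Bset|\geq K$;
\item[(ii)] if $|W_f|\geq Q$ for every $f$, then $|\Cset|\geq|\Bset|\geq K/(\bar q-1)^{\bar q-1}$, where $0^0=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ballot}, it suffices to bound $|\Bset|$. Breaking the ties in the rankings leaves each $W_f$ unchanged and can only enlarge the sets of applicants. Hence a ballot matching for the resulting strict rankings is a ballot matching for the original ones. We may thus assume that rankings are strict.

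For each $f$, add $q_f$ fictitious workers who accept only $f$, and whom $f$ finds acceptable but ranks below all its acceptable original workers. Theorem~\ref{thm:identity} applies to the enlarged market with $b^f=(1,3,\dots,2q_f-1)$. By \eqref{eq:dyck}, that market has at least $K$ full ballot matchings.

Let $\nu$ be one of them, and let $\mu$ be obtained by deleting the fictitious workers. For $r\leq\min\{q_f,|E_f(\mu)|\}$, the $r$-th best applicant to $f$ is the same at $\mu$ and at $\nu$. The $r$ best employees of $f$ at $\nu$ are better than she is, so they are original workers. Hence $\mu\in\Bset$.

It remains to bound the number of matchings $\nu$ that give the same $\mu$. For any $\mu\in\Bset$, let $v_f=q_f-|\mu(f)|$ and $v=\sum_fv_f$. If $v_f\geq1$, the ballot condition forces $|E_f(\mu)|\leq|\mu(f)|$. Only $Q-v$ workers are employed, and every unemployed member of $W_f$ is an applicant. Therefore
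\begin{equation}\label{eq:vac}
|W_f|-Q+v\;\leq\;|E_f(\mu)|\;\leq\;q_f-1\qquad\text{whenever }v_f\geq1.
\end{equation}

Under the hypothesis of (i), \eqref{eq:vac} implies $v=0$. Then $\nu$ employs no fictitious worker and is determined by $\mu$.

Under the hypothesis of (ii), \eqref{eq:vac} implies $v\leq\bar q-1$. Also $|D_f(\mu)|\geq q_f$ by \eqref{eq:pool}. The pool $D_f(\nu)$ consists of $D_f(\mu)$ followed by all the fictitious workers of $f$. By \eqref{eq:dyck}, the $v_f$ fictitious employees of $f$ are among its $q_f-1$ best fictitious workers. So at most $\prod_f(q_f-1)^{v_f}\leq(\bar q-1)^{\bar q-1}$ matchings $\nu$ give $\mu$.
\end{proof}

Some assumption on the sets $W_f$ is needed. If each firm and a worker of its own accept only each other, the core is a singleton whatever the quotas. Next we show that the bound on $|\Bset|$ in part (i) is exact for all quotas, and that the bound on $|\Cset|$ is within a factor $(q_f+1)/2$ per firm of the best possible.

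\begin{proposition}\label{prop:sharp}
Suppose that rankings are strict, all pairs are mutually acceptable, $|W|\geq Q+\bar q-1$, and all workers have the same ranking. Then $|\Sset|=1$ and $|\Bset|=K$. Moreover, there are additive preferences for the firms, with the given rankings, for which
\[
|\Cset|=\prod_{f\in F}\binom{2q_f-1}{q_f}=K\prod_{f\in F}\frac{q_f+1}{2}.
\]
\end{proposition}

\begin{proof}
The pool of $f$ consists of the workers not employed by the firms ranked above $f$, and it has at least $2q_f-1$ members. Letting the firms hire in the order of the common ranking, we see that every profile of patterns with $a^f_{q_f}\leq2q_f-1$ arises from exactly one full matching. Ballot matchings are full by \eqref{eq:vac}. So $|\Bset|=K$ by \eqref{eq:dyck}, and the only stable matching is the one with patterns $(1,2,\dots,q_f)$.

Now let each firm value its $i$-th best worker at $2^{|W|+1}-2^i$. It then prefers larger sets to smaller ones. Of two disjoint non-empty sets of equal size, it prefers the one whose worst member is better. A matching in which $f$ has a vacancy leaves at least $q_f$ workers unemployed, so it is dominated. A full matching is dominated if and only if some $f$ has $q_f$ applicants better than its worst employee, that is, $a^f_{q_f}\geq2q_f$. Thus the core matchings correspond to the profiles of patterns with $a^f_{q_f}\leq2q_f-1$.
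\end{proof}

For $n$ firms with common quota $q$, the smallest core among the markets of Theorem~\ref{thm:core}(i) therefore has between $\Cat(q)^n$ and $\binom{2q-1}{q}^n$ elements. Both numbers are $(4-o(1))^Q$ as $q\to\infty$, uniformly in $n$.

The following example shows that the core itself can have exactly $K$ elements. It also shows that, with small quotas, all of them can be stable.

\begin{example}\label{ex:two}
Take $m$ disjoint copies of the following market. Firm $f$ has quota two and additive values $5,4,2$ for workers $x,y,z$. Firm $g$ has quota one and prefers $z$ to $x$. Worker $x$ prefers $g$ to $f$, worker $z$ prefers $f$ to $g$, and $y$ accepts only $f$. Each firm also has $3m$ workers of its own, ranked below those just named; for $f$ their values are distinct and lie in $(0,1)$. The pairs mentioned are mutually acceptable, and all other pairs are mutually unacceptable. Here $Q=3m$ and $K=2^m$, and Theorem~\ref{thm:core}(i) applies.

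Let $\mu\in\Cset$, and consider one copy. If $z\notin\mu(f)$, then $g$ employs $z$, and all members of $W_f\setminus\mu(f)$ are applicants to $f$. If $\mu(f)$ missed $x$ or $y$, it would be worth less than $6$, while the missing worker and $z$ are together worth at least $6$. So $\mu(f)=\{x,y\}$. If instead $z\in\mu(f)$, then $g$ employs $x$. Without $y$ the set $\mu(f)$ would be worth less than $y$ alone, so $\mu(f)=\{y,z\}$. Both outcomes are stable. Hence $\Cset=\Sset$ and $|\Cset|=2^m=K$. \hfill$\Diamond$
\end{example}

With strict rankings and larger quotas, the stable set cannot keep pace with the Catalan bound.

\begin{theorem}\label{thm:ratio}
If rankings are strict, then $|\Sset|\leq(8eQ/n)^n$. If, in addition, $q_f\geq6$ and $|W_f|\geq Q+q_f-1$ for every $f$, then
\[
\frac{|\Sset|}{|\Cset|}\leq0.99^n\,2^{-(Q-6n)}.
\]
\end{theorem}

\begin{proof}
We use three standard facts about strict rankings \citep[Chapters 2 and 5]{RS}. The stable matchings correspond to those of the one-to-one market in which each firm is split into consecutively ranked seats that share its ranking. In a one-to-one market, all stable matchings match the same agents. Finally, if two agents of such a market are partners at one stable matching, and one of them strictly prefers a second stable matching, then the other strictly prefers the first. It follows that at most $Q$ workers are ever employed at a stable matching, and that for $\mu,\mu'\in\Sset$,
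\begin{equation}\label{eq:opp}
\mu'(w)=f\ \text{ and }\ \mu(w)\mathrel{P_w}f\quad\Longrightarrow\quad w\mathrel{P_f}w'\text{ for some }w'\in\mu(f).
\end{equation}

Consider only the pairs $(f,w)$ that are matched at some stable matching, and discard the workers who belong to none. Say that such a pair is \emph{marked} at $\mu\in\Sset$ if $\mu(w)\mathrel{R_w}f$. By \eqref{eq:opp} and the stability of $\mu$, this holds if and only if $w\mathrel{R_f}w'$ for some $w'\in\mu(f)$. List the pairs of each firm from best to worst, and those of each worker from worst to best. The marked pairs of an agent $i$ then form an initial segment of its list. Let $X_i$ be the length of this segment. The numbers $(X_f)_{f\in F}$ determine all the marks, and hence $\mu$.

Let $\mu$ be uniform on $\Sset$, and put $\lambda=Q/n\geq1$. Independently, give each firm a time $t_f$ uniform on $[0,1]$ and each worker a time $t_w$ uniform on $[0,\lambda]$. Let $L_i$ be the number of initial segments of the list of $i$ that agree with the marks on the pairs that $i$ shares with agents of earlier time. For fixed distinct times, the chain rule for the entropy $H$ gives
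\[
\log|\Sset|=\sum_{i:\,t_i\leq1}H\bigl(X_i\mid (X_h)_{h:\,t_h<t_i}\bigr)\leq\sum_{i:\,t_i\leq1}\mathbb{E}_\mu\log L_i .
\]

Now fix $\mu$ and $t_i=t\in(0,1]$. The partners on the list of $i$ are earlier than $i$ independently, each with probability $p$, where $p=t/\lambda$ if $i$ is a firm and $p=t$ if $i$ is a worker. The number $L_i-1$ is the total length of the two runs of later partners on either side of the end of the marked segment. So the expectation of $L_i$ is at most $1+2(1-p)/p=2/p-1$. Averaging over the times and using Jensen's inequality, we obtain
\begin{align*}
\log|\Sset|&\leq n\int_0^1\log\frac{2\lambda}{t}\,dt+\frac{Q}{\lambda}\int_0^1\log\frac{2-t}{t}\,dt\\
&=n\bigl(1+\log(2\lambda)\bigr)+n\log4=n\log(8e\lambda).
\end{align*}
This proves the first statement.

For the second, $\Cat(6)=132$ and $\Cat(q+1)/\Cat(q)=(4q+2)/(q+2)\geq3$ for $q\geq6$. By Theorem~\ref{thm:core}(i), $|\Cset|\geq132^n\,3^{Q-6n}$. Since $\lambda\leq6e^{(\lambda-6)/6}$, we also have $|\Sset|\leq(48e)^ne^{(Q-6n)/6}$. The result follows from $48e/132<0.99$ and $e^{1/6}/3<1/2$.
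\end{proof}

Our last result applies Theorem~\ref{thm:identity} to almost stable matchings. For a one-to-one market with strict rankings in which each of the $n$ firms is mutually acceptable with at least $n+k$ workers, it gives at least $(k+1)^n$ matchings in which no firm belongs to more than $k$ blocking pairs.

\begin{corollary}\label{cor:almost}
Suppose that rankings are strict, and let $k_f\geq0$ be integers with $|W_f|\geq Q+k_f$ for every $f$. Then there are at least $\prod_f\binom{q_f+k_f}{q_f}$ full matchings in which each firm $f$ belongs to at most $k_f$ blocking pairs. Equality holds if all pairs are mutually acceptable and all workers have the same ranking.
\end{corollary}

\begin{proof}
At a full matching, $f$ belongs to exactly $a^f_{q_f}-q_f$ blocking pairs. So we are counting the $b$-bounded matchings for $b^f=(k_f+1,\dots,k_f+q_f)$, and $N(b^f)=\binom{q_f+k_f}{q_f}$. Give each firm one fictitious worker, as in the proof of Theorem~\ref{thm:core}. Then Theorem~\ref{thm:identity} applies. At least $q_f+k_f$ original workers precede the fictitious one in every pool of $f$, so no $b$-bounded matching employs her. This proves the bound. With a common ranking, sequential hiring shows that each profile of patterns $a^f\leq b^f$ arises exactly once, as in Proposition~\ref{prop:sharp}.
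\end{proof}

\section{Concluding remarks}\label{sec:concl}

The inclusion of the stable set in the core can be improved to $\Sset\subseteq\Bset\subseteq\Cset$, and no further on the basis of rankings alone. Among markets with $|W_f|\geq Q+q_f-1$ for every $f$, the minimum size of $\Sset$ is one, whereas the minimum size of $\Bset$ is $K=\prod_f\Cat(q_f)$.

Two questions about these markets remain open. The first is the exact minimum size of the core for a given profile of quotas. It lies between $K$ and $K\prod_f(q_f+1)/2$, and it equals $K$ for the quotas of Example~\ref{ex:two}. The second is whether, with strict rankings, the stable set is an exponentially small fraction of the core as soon as every quota is at least two.

\end{document}
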